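# Lipschitz rounding of nonexpansive mappings to convex sets in the ρ-distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbed CQ algorithms measure errors in operators by their deviation on a ball, and errors in convex sets by the ρ-distance. We ask whether operators can be rounded to convex sets by a rule that is exact on metric projections and Lipschitz for these two distances. We answer this for sets contained in the unit ball of a real Hilbert space, operators with values in that ball, and ρ > 1. For proximal mappings, which include all averages of projections, such a rule exists with a constant depending only on ρ. Hence these sets have a Lipschitz mean and can be joined by paths of length comparable to their ρ-distance. For nonexpansive mappings, and even for firmly nonexpansive ones, such a rule exists if and only if the dimension is at most two. From dimension three on, every rule has modulus of continuity at least of order $t\log(1/t)$.

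**MSC:** 47H09; 47J25; 52A27; 54B20; 54C15

**Keywords:** split feasibility problems; ρ-distance; metric projections; proximal mappings; Lipschitz retractions

## 1 Introduction

Many models in image reconstruction and radiation therapy lead to the *split feasibility problem* (SFP) [1]:

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Here $C$ and $Q$ are closed convex subsets of Hilbert spaces and $A$ is a bounded linear operator. Byrne's CQ algorithm [2] iterates the mapping

$$T=P_C\bigl(I-\gamma A^*(I-P_Q)A\bigr). \tag{1.2}$$

If only approximations $C_n$, $Q_n$ are available, $T$ is replaced by the corresponding mapping $T_n$. Xu [3] proved weak convergence of a Krasnosel'skiĭ-Mann (KM) scheme of this kind. Latif, Sahu and Ansari [4] obtained strong convergence for a variable KM-like algorithm. They measure perturbations by the *deviation* and the *ρ-distance*,

$$\mathcal D_B(S,T)=\sup_{x\in B}\|Sx-Tx\|,\qquad d_\rho(C,C')=\sup_{\|x\|\le\rho}\|P_Cx-P_{C'}x\|.$$

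Their conditions involve a single ball $B$ and a single radius $\rho$:

(C6) $\sum_n\mathcal D_B(T_n,T)<\infty$,

(C7) $\sum_n d_\rho(C_n,C)<\infty$ and $\sum_n d_\rho(Q_n,Q)<\infty$.

The argument of [4] passes from sets to operators. The opposite passage is needed as soon as perturbed sets are to be combined or interpolated. The natural combination is $\sum_i\lambda_iP_{C_i}$, which also occurs in the multiple-sets SFP [5]. It depends on the sets in a Lipschitz way, but it is a projection only in exceptional cases [6]. This suggests the following problem.

*Can one assign to each operator $T$ of a given class a convex set $\mathcal R(T)$ so that, for all $C$, $S$ and $T$,*

$$\mathcal R(P_C)=C\quad\text{and}\quad d_\rho\bigl(\mathcal R(S),\mathcal R(T)\bigr)\le K\sup_{\|x\|\le\rho}\|Sx-Tx\|\ ? \tag{1.3}$$

Such a rule turns summable perturbations of operators into summable perturbations of sets. It also produces moving sets whose projections move in a Lipschitz way, a type of hypothesis used for quasi-variational inequalities [7].

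For the Hausdorff distance the problem is easy: take the closed convex hull of the range. However, projections are only $\frac12$-Hölder continuous with respect to that distance [8, 9], so this gives (1.3) with a square root on the right. Lipschitz retractions onto hyperspaces of convex sets have been studied for the Hausdorff distance since Lindenstrauss [10]; see [11] for recent work. Balashov and Repovš [12] studied the Pliś metric, which compares faces with equal normals. In both settings, sets are combined by Minkowski addition, and Section 4 shows that this operation is unstable for $d_\rho$. The proximal average [13, 14] is stable, but it turns sets into functions. We know of no earlier treatment of (1.3).

Section 2 contains the definitions and a lemma. Section 3 contains the main results and an application to the SFP, and Section 4 gives two examples. For sets in the unit ball, operators with values in that ball, and $\rho>1$, we prove the following.

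(i) For proximal mappings, (1.3) can be achieved in every Hilbert space, with $K$ depending only on $\rho$.

(ii) Consequently, the sets admit a mean that is Lipschitz for $d_\rho$, and any two are joined by a path of length at most $K$ times their ρ-distance.

(iii) In dimension at most two, (1.3) can be achieved for all nonexpansive mappings. In fact the hyperspace is then an absolute Lipschitz retract.

(iv) In dimension at least three, (1.3) is impossible even for firmly nonexpansive mappings: at least a logarithmic factor is lost.

The obstruction behind (iv) is that gradients are not complemented among continuous vector fields in two variables, which goes back to Henkin [15]; see also Kislyakov [16]. Our proof uses quantitative forms of the averaging arguments of Lindenstrauss [10] and Rudin [17]. The additional ingredient is a construction that realizes vector fields on a sphere as firmly nonexpansive mappings.

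## 2 Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and let $B_r$ be the closed ball of radius $r$ about the origin. Fix $\rho>1$, and put $\tau=\rho-1$ and $\mathcal D=\mathcal D_{B_\rho}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\rho$.

Let $\mathcal K=\mathcal K(H)$ be the family of nonempty closed convex subsets of $B_1$. On $\mathcal K$, the ρ-distance is a metric that dominates the Hausdorff distance. By dilation, our results apply to subsets of any ball $B_R$ with $\rho>R$.

For a proper lower semicontinuous convex function $f$, the *proximal mapping* $p=\operatorname{prox}_f$ sends $x$ to the minimizer in

$$\psi(x)=\min_{z\in H}\Bigl\{f(z)+\tfrac12\|x-z\|^2\Bigr\}. \tag{2.1}$$

We use the following facts of Moreau [13]. The function $\psi$ is convex and differentiable, with $\nabla\psi=I-p$. Both $p$ and $I-p$ are *firmly nonexpansive*, that is, they satisfy $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. Convex combinations of proximal mappings are proximal. Finally, $P_C$ is proximal, and $P_C=I-\operatorname{prox}_h$, where $h$ is the support function of $C$.

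We consider three convex classes $\mathcal P\subset\mathcal F\subset\mathcal N$ of mappings from $B_\rho$ to $B_1$:

- $\mathcal N$ consists of the nonexpansive mappings;
- $\mathcal F$ consists of the firmly nonexpansive mappings;
- $\mathcal P$ consists of the restrictions of proximal mappings $H\to B_1$.

Each contains an isometric copy $\{P_C:C\in\mathcal K\}$ of $(\mathcal K,d_\rho)$.

**Definition 2.1** A *rounding* of one of these classes is a map $\mathcal R$ from that class to $\mathcal K$ such that $\mathcal R(P_C)=C$ for all $C\in\mathcal K$. Its *modulus* is

$$\omega(t)=\sup\bigl\{d_\rho(\mathcal R(S),\mathcal R(T)):\mathcal D(S,T)\le t\bigr\}.$$

Subdividing the segment from $S$ to $T$ gives

$$d_\rho(\mathcal R(S),\mathcal R(T))\le\frac{\omega(t)}{t}\bigl(\mathcal D(S,T)+t\bigr)\quad\text{for all }t>0. \tag{2.2}$$

A metric space is an *absolute Lipschitz retract* if it is a Lipschitz retract of every metric space that contains it isometrically.

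For a nonempty bounded closed convex set $M$, let

$$\operatorname{Nor}M=\{(z,\nu):z\in M,\ \|\nu\|=1,\ \langle\nu,y-z\rangle\le0\text{ for all }y\in M\}.$$

For each such pair, $P_M(z+\lambda\nu)=z$ for all $\lambda\ge0$. Let $\Delta(M,M')$ be the Hausdorff distance between $\operatorname{Nor}M$ and $\operatorname{Nor}M'$ in the norm $\max\{\|z\|,\|\nu\|\}$. Put

$$\kappa(M)=\max\Bigl\{1,\sup_{z\in M}\|z\|\Bigr\},\qquad\widehat M=M/\kappa(M)\in\mathcal K.$$

Parts (a) and (b) of the next lemma are a form of the known equivalence between graph distances and resolvent distances [18].

**Lemma 2.2** *Let $M,M'\subset B_b$ be nonempty closed convex sets.*

(a) *$d_r(M,M')\le(2+b+r)\Delta(M,M')$ for every $r>0$.*

(b) *If $M,M'\in\mathcal K$, then $\Delta(M,M')\le\max\{1,2/\tau\}\,d_\rho(M,M')$.*

(c) *$d_\rho(\widehat M,\widehat{M'})\le(3+\rho)(1+b)\Delta(M,M')$.*

*In particular, all the metrics $d_r$ with $r>1$ are Lipschitz equivalent on $\mathcal K$.*

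*Proof* (a) Let $x\in B_r$ and $\varepsilon>\Delta(M,M')$. The projections agree on $M\cap M'$, so by symmetry assume $x\notin M$. Write $x=z+\lambda\nu$ with $(z,\nu)\in\operatorname{Nor}M$ and $0<\lambda\le b+r$. Choose $(z',\nu')\in\operatorname{Nor}M'$ within $\varepsilon$ of $(z,\nu)$. Since $P_{M'}(z'+\lambda\nu')=z'$, we get $\|P_{M'}x-z\|\le(2+\lambda)\varepsilon$.

(b) Put $\varepsilon=d_\rho(M,M')$. As $\Delta(M,M')\le2$, we may assume $\varepsilon<\tau$. Given $(z,\nu)\in\operatorname{Nor}M$, let $x=z+\tau\nu\in B_\rho$ and $z'=P_{M'}x$. Then $\|z-z'\|\le\varepsilon$, and the unit normal $(x-z')/\|x-z'\|$ is within $2\varepsilon/\tau$ of $\nu$.

(c) If $0\ne y\in M$ and $\lambda>1$ is large, then $\lambda y\notin M$ and $\|P_M(\lambda y)\|\ge\|y\|$. So the supremum defining $\kappa(M)$ may be taken over the first components of $\operatorname{Nor}M$. Hence $|\kappa(M)-\kappa(M')|\le\Delta(M,M')$, and therefore $\Delta(\widehat M,\widehat{M'})\le(1+b)\Delta(M,M')$. Now apply (a). □

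## 3 Stability analysis of roundings

We first record what the classical Hölder estimate [8, 9] gives.

**Proposition 3.1** *The map $T\mapsto\overline{\operatorname{conv}}\,T(B_\rho)$ is a rounding of $\mathcal N$ with $\omega(t)\le\sqrt{2(\rho+1)t}$.*

*Proof* The map sends $P_C$ to $C$. Two mappings with deviation at most $t$ give sets at Hausdorff distance at most $t$. If $z,z'$ are the projections of $x\in B_\rho$ onto these sets, then

$$\|z-z'\|^2=\langle x-z',z-z'\rangle+\langle x-z,z'-z\rangle\le t\|x-z'\|+t\|x-z\|\le2(\rho+1)t.\qquad\square$$

### 3.1 Proximal mappings

To remove the square root, we take a sublevel set of $\psi$ and erode it by a ball that rolls freely inside it (for this classical notion see [19, Section 3.2]). The radius of the ball is determined by first derivatives of $\psi$ alone, which makes it stable.

**Theorem 3.2** *For every real Hilbert space $H$ there is a rounding $\mathcal R$ of $\mathcal P$ such that*

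$$d_\rho(\mathcal R(p),\mathcal R(\tilde p))\le K\,\mathcal D(p,\tilde p)\quad\text{for all }p,\tilde p\in\mathcal P,$$

*where $K$ depends only on $\rho$.*

*Proof* Let $p=\operatorname{prox}_f$ map $H$ into $B_1$. It has a fixed point $x_0\in B_1$, which minimizes both $f$ and $\psi$. Normalize $f$ so that $f(x_0)=\psi(x_0)=0$. Set

$$v=I-p,\qquad L=\{\psi\le\tau^2/2\},\qquad\Sigma=\{\psi=\tau^2/2\}.$$

Since $\psi(x)\ge\frac12\|x-px\|^2$, we have $L\subset B_\rho$ and $\|v\|\le\tau$ on $\Sigma$. Convexity gives $\psi(x)\le\|v(x)\|\,\|x-x_0\|$. Hence

$$\delta:=\frac{\tau^2}{2(\rho+1)}\le\|v(x)\|\le\tau\quad\text{for }x\in\Sigma. \tag{3.1}$$

Write $\nu(x)=v(x)/\|v(x)\|$ on $\Sigma$, and define

$$s=\inf_{x\in\Sigma}\|v(x)\|,\qquad M=\{y:y+B_s\subset L\},\qquad\mathcal R(p)=\widehat M.$$

The set $M$ is closed, convex and contained in $B_\rho$.

Step 1: *$M$ is nonempty, and*

$$\operatorname{Nor}M=\{(x-s\nu(x),\nu(x)):x\in\Sigma\}. \tag{3.2}$$

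Let $x\in\Sigma$. By (2.1), $\psi(y)\le f(px)+\frac12\|y-px\|^2$, with equality at $y=x$. So $L$ contains the ball with center $px$ and radius $\|v(x)\|$. That ball contains the ball with center $x-s\nu(x)$ and radius $s$. Thus $x-s\nu(x)\in M$.

If $y\in M$, then $y+s\nu(x)\in L$, and convexity of $\psi$ gives $\langle\nu(x),y+s\nu(x)-x\rangle\le0$. This proves one inclusion in (3.2).

Conversely, let $(z,\nu)\in\operatorname{Nor}M$. The ray $z+\lambda\nu$ leaves $L$ at a point $x\in\Sigma$ with $\lambda>0$. Then $P_Mx=z$, while the inclusion just proved gives $P_Mx=x-s\nu(x)$. Hence $(z,\nu)=(x-s\nu(x),\nu(x))$.

Step 2: *$\mathcal R(P_C)=C$.*

Here $\psi=\frac12\operatorname{dist}(\cdot,C)^2$, $L=C+B_\tau$ and $s=\tau$. Clearly $C\subset M$. If $y\notin C$, moving $y$ a distance $\tau$ in the direction $y-P_Cy$ takes it outside $L$. Thus $M=C=\widehat M$.

Step 3: *The Lipschitz estimate.*

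Use tildes for the objects attached to $\tilde p$, and put $\varepsilon=\mathcal D(p,\tilde p)$. The function $\psi-\tilde\psi$ is $\varepsilon$-Lipschitz on $B_\rho$. It is nonpositive at $x_0$ and nonnegative at $\tilde x_0$. Therefore

$$|\psi-\tilde\psi|\le2\rho\varepsilon\quad\text{on }B_\rho. \tag{3.3}$$

Let $x\in\Sigma$. If $x\in\tilde L$, choose $\tilde x=x+\lambda\nu(x)\in\tilde\Sigma$ with $\lambda\ge0$. Then $\psi(\tilde x)\ge\tau^2/2+\lambda\delta$. If $x\notin\tilde L$, let $\tilde x=P_{\tilde L}x\in\tilde\Sigma$. Then $x=\tilde x+\lambda\tilde\nu(\tilde x)$ with $\lambda>0$, and $\tilde\psi(x)\ge\tau^2/2+\lambda\delta$.

In both cases (3.3) gives $\|x-\tilde x\|\le2\rho\varepsilon/\delta$. Since $v$ is nonexpansive,

$$\|v(x)-\tilde v(\tilde x)\|\le(1+2\rho/\delta)\varepsilon.$$

By (3.1), $\|\nu(x)-\tilde\nu(\tilde x)\|=O(\varepsilon)$. The same holds with $p$ and $\tilde p$ exchanged, so $|s-\tilde s|=O(\varepsilon)$. Now (3.2) yields $\Delta(M,\tilde M)=O(\varepsilon)$, and Lemma 2.2(c) gives the estimate. The case $\varepsilon=0$ shows that $\mathcal R(p)$ depends only on the restriction of $p$ to $B_\rho$. □

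**Corollary 3.3** *Let $\mathcal R$ and $K$ be as in Theorem 3.2.*

(a) *For $C_1,\dots,C_k\in\mathcal K$ and weights $\lambda_i\ge0$ with sum $1$, put $\mathfrak m(C_1,\dots,C_k)=\mathcal R(\sum_i\lambda_iP_{C_i})$. Then $\mathfrak m(C,\dots,C)=C$, and*

$$d_\rho\bigl(\mathfrak m(C_1,\dots,C_k),\mathfrak m(C_1',\dots,C_k')\bigr)\le K\sum_i\lambda_id_\rho(C_i,C_i').$$

(b) *Any $C_0,C_1\in\mathcal K$ are joined by a path $(C_s)_{0\le s\le1}$ in $\mathcal K$ with $d_\rho(C_s,C_{s'})\le K|s-s'|\,d_\rho(C_0,C_1)$.*

(c) *Every Lipschitz map from a nonempty closed subset of $\mathbb R^m$ to $(\mathcal K,d_\rho)$ extends to $\mathbb R^m$. The Lipschitz constant grows by a factor depending only on $m$ and $\rho$.*

*Proof* Part (a) is immediate. For (b), take $C_s=\mathcal R((1-s)P_{C_0}+sP_{C_1})$. For (c), extend the projections by Whitney's formula [20, Chapter VI]. This multiplies the Lipschitz constant by a factor depending only on $m$. The new values are finite convex combinations of the old ones, so they lie in $\mathcal P$, and we apply $\mathcal R$. □

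### 3.2 Dimension at most two

**Theorem 3.4** *If $\dim H\le2$, then $(\mathcal K,d_\rho)$ is an absolute Lipschitz retract. In particular, $\mathcal N$ has a Lipschitz rounding.*

*Proof* Let $(\mathcal X,d)$ be a metric space containing $\mathcal K$ isometrically. In dimension one, $\mathcal K$ is the triangle $\{(a,b):-1\le a\le b\le1\}$ with the maximum metric. Extend both coordinates by McShane's formula [21] and project onto the triangle. From now on let $H=\mathbb C$.

Step 1: *Coordinates on $\mathcal K$.*

For $C\in\mathcal K$, put $c=P_C0$ and $L=C+B_1$. Then $B_1\subset L-c\subset B_3$. The boundary of $L$ is a $C^1$ curve

$$\gamma(\alpha)=c+r(\alpha)e^{i\alpha},\qquad1\le r\le3.$$

Write $z_C=P_C\gamma$ and $\gamma-z_C=e^{i\theta_C}$. We have $r\cos(\theta_C-\alpha)=\langle\gamma-c,e^{i\theta_C}\rangle\ge1$, so we may take $|\theta_C(\alpha)-\alpha|<\pi/2$. Then

$$\gamma'=iw_Ce^{i\theta_C},\qquad w_C=\frac{r}{\cos(\theta_C-\alpha)}\in[1,9].$$

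The function $\theta_C$ is nondecreasing because $L$ is convex. Since $I-P_C$ is nonexpansive, $\theta_C$ is Lipschitz and $\theta_C'\le w_C$ almost everywhere.

Suppose $d_\rho(C,\tilde C)=\varepsilon$. Then $|c-\tilde c|\le\varepsilon$ and

$$L-c\subset\tilde L-\tilde c+B_{2\varepsilon}\subset(1+2\varepsilon)(\tilde L-\tilde c).$$

By symmetry, $|r-\tilde r|\le6\varepsilon$ and $|\gamma-\tilde\gamma|\le7\varepsilon$. Lemma 2.2 gives $d_2(C,\tilde C)=O(\varepsilon)$. Hence $z_C(\alpha)$, $\theta_C(\alpha)$ and $w_C(\alpha)$ are Lipschitz functions of $C$, with a constant $K_0$ depending only on $\rho$.

Step 2: *Extension of the coordinates.*

Extend $C\mapsto z_C(0)$ to a bounded Lipschitz map $\xi\mapsto a_\xi$ on $\mathcal X$. For $\xi\in\mathcal X$, define

$$\begin{aligned}
w_\xi(\alpha)&=\min\Bigl\{9,\ \inf_{C}\bigl[w_C(\alpha)+K_0d(\xi,C)\bigr]\Bigr\},\\
\vartheta_\xi(\alpha)&=\min\Bigl\{\alpha+\tfrac\pi2,\ \inf_{C}\bigl[\theta_C(\alpha)+K_0d(\xi,C)\bigr]\Bigr\},\\
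\theta_\xi(\alpha)&=\inf_{\beta\le\alpha}\Bigl[\vartheta_\xi(\beta)+\int_\beta^\alpha w_\xi\Bigr].
\end{aligned}$$

The function $w_\xi$ is upper semicontinuous and $2\pi$-periodic, with values in $[1,9]$. The function $\vartheta_\xi$ is nondecreasing, and $\vartheta_\xi(\alpha+2\pi)=\vartheta_\xi(\alpha)+2\pi$.

As $w_\xi\ge1$, the last infimum may be restricted to $\beta\in[\alpha-2\pi,\alpha]$. Thus $w_\xi$ and $\theta_\xi$ are Lipschitz in $\xi$, uniformly in $\alpha$. They equal $w_C$ and $\theta_C$ when $\xi=C$. Moreover, the last formula and the monotonicity of $\vartheta_\xi$ give

$$\theta_\xi(\alpha+2\pi)=\theta_\xi(\alpha)+2\pi,\qquad0\le\theta_\xi(\beta)-\theta_\xi(\alpha)\le\int_\alpha^\beta w_\xi\quad(\alpha\le\beta). \tag{3.4}$$

Step 3: *Closing the curve.*

We drop the index $\xi$. Put

$$m=\int_0^{2\pi}we^{i\theta}\,d\alpha,\qquad q(\varphi)=\frac{|m|-\langle m,e^{i\varphi}\rangle}{\pi}\ge0,$$

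$$z(\alpha)=a+i\int_0^\alpha we^{i\theta}\,d\beta+i\int_{\theta(0)}^{\theta(\alpha)}\bigl(q(\varphi)-1\bigr)e^{i\varphi}\,d\varphi.$$

Since $\int_0^{2\pi}q(\varphi)e^{i\varphi}d\varphi=-m$, the curve $z$ is $2\pi$-periodic. It is uniformly bounded, and it is Lipschitz in $\xi$, uniformly in $\alpha$. For $\xi=C$ we have $m=0$, because $\gamma$ is closed, and so $z=z_C$. By (3.4),

$$z'=ie^{i\theta}\mu,\qquad\mu=w-\theta'+q(\theta)\theta'\ge0\quad\text{almost everywhere}.$$

Step 4: *The retraction.*

Let $M_\xi$ be the convex hull of the curve $z$, so that $M_C=C$. Fix $\alpha$. The function $\beta\mapsto\langle z(\beta),e^{i\theta(\alpha)}\rangle$ has derivative $-\mu(\beta)\sin(\theta(\beta)-\theta(\alpha))$. On $[\alpha,\alpha+2\pi]$ it is first nonincreasing and then nondecreasing, with equal end values. Hence $(z(\alpha),e^{i\theta(\alpha)})\in\operatorname{Nor}M_\xi$.

These pairs exhaust $\operatorname{Nor}M_\xi$. Indeed, $(z,\nu)\mapsto z+\nu$ is a bijection from $\operatorname{Nor}M_\xi$ onto the boundary of $M_\xi+B_1$. For $y\in M_\xi$ we have $\langle z+e^{i\theta}-y,e^{i\theta}\rangle\ge1$. So the loop $z+e^{i\theta}$ winds once around $y$, meets every ray from $y$, and covers that boundary.

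It follows that $\Delta(M_\xi,M_{\xi'})=O(d(\xi,\xi'))$. By Lemma 2.2(c), $\xi\mapsto\widehat{M_\xi}$ is a Lipschitz retraction onto $\mathcal K$. □

### 3.3 Dimension at least three

**Theorem 3.5** *Let $3\le\dim H\le\infty$. There is $c>0$, depending only on $\rho$, such that every rounding of $\mathcal F$ satisfies*

$$\omega(t)\ge c\,t\log(1/t)\quad\text{for }0<t<c.$$

*Proof* After dilating by the factor $2$, we may assume that the sets and the values of the mappings lie in $B_2$, and that $\rho>2$. Fix a rounding $\mathcal R$ and a sufficiently small $t>0$. Put

$$\Lambda=1+\omega(t)/t,\qquad N=\lfloor t^{-1/43}\rfloor,\qquad\sigma=N^{14}t,\qquad\lambda_0=N^{-14}.$$

Then

$$\sigma\le\tfrac14,\qquad\lambda_0\sigma=t,\qquad2\sigma^2\le t\lambda_0. \tag{3.5}$$

We shall prove that $\log N=O(\Lambda)$, which implies the theorem.

Identify a three-dimensional subspace of $H$ with $\mathbb R^3$, and let $\mathbb S$ be its unit sphere. Let $X$ be the space of restrictions to $\mathbb S$ of polynomial maps $\mathbb R^3\to\mathbb R^3$ of degree at most $N+2$, with the supremum norm. Its dimension is $3(N+3)^2$. For $V\in X$, write

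$$g(x)=\langle V(x),x\rangle,\qquad V^\top=V-gx,\qquad\Gamma=gx+\nabla_{\mathbb S}g,\qquad W=V-\Gamma.$$

The field $W=V^\top-\nabla_{\mathbb S}g$ is tangent to $\mathbb S$. Let $Y=\{V\in X:W=0\}$.

We only use fields with $\|V\|\le2N^{11}t$. By Bernstein's inequality on great circles, $g$, $\Gamma$, $W$ and their first derivatives are $O(N^2\|V\|)$. For small $t$ they are therefore bounded by $\sigma$.

Step 1: *Each such $V$ defines a firmly nonexpansive mapping $T_V$.*

For $u=\lambda\nu$ with $\lambda>0$ and $\nu\in\mathbb S$, set $h(u)=\lambda(1+g(\nu))$, and let $h(0)=0$. Then $\nabla h(u)=\nu+\Gamma(\nu)$. The Hessian of $h$ annihilates $\nu$ and is at least $(1-\sigma)/\lambda$ on $\nu^\perp$. So $h$ is convex. It is the support function of a set $C_V\subset B_{1+\sigma}$ containing $0$.

With $\chi(\lambda)=\min\{1,\lambda/\lambda_0\}$, define

$$A_V(u)=\nabla h(u)+\chi(\lambda)W(\nu)+tu\quad(u\ne0),\qquad A_V(0)=C_V.$$

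Let $\xi=\zeta+a\nu$ with $\zeta\perp\nu$. For $\lambda\ne\lambda_0$ we have $0\le\chi'\le\chi/\lambda$, and hence

$$\langle DA_V(u)\xi,\xi\rangle\ge\frac{1-2\sigma}{\lambda}\|\zeta\|^2-\frac{2\chi\sigma}{\lambda}|a|\,\|\zeta\|+ta^2.$$

This is nonnegative by (3.5), because $\chi^2/\lambda\le1/\lambda_0$. Thus $A_V$ is monotone along segments avoiding $0$, and by continuity on all of $\mathbb R^3\setminus\{0\}$. For $z\in C_V$ we also have

$$\langle A_V(u)-z,u\rangle=h(u)-\langle z,u\rangle+t\|u\|^2\ge0.$$

So $A_V$ is monotone.

For any $y\in\mathbb R^3$, the map $u\mapsto\operatorname{prox}_h(y-\chi(\lambda)W(\nu)-tu)$ extends continuously to $u=0$ and sends a large ball into itself. By Brouwer's theorem, $I+A_V$ is onto. Consequently

$$T_V=I-(I+A_V)^{-1}$$

is firmly nonexpansive on $\mathbb R^3$. We extend it to $H$ by first projecting orthogonally onto $\mathbb R^3$, which preserves firm nonexpansiveness. The projection $P_{C_V}$ factors through $\mathbb R^3$ in the same way.

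Step 2: *For $x\in\mathbb S$ and $0\le r\le\rho$,*

$$T_V(rx)=rx-\bigl(r-1-g(x)\bigr)_+\Bigl(x-\frac{V^\top(x)}r\Bigr)+O(t), \tag{3.6}$$

*where the product is zero for $r\le3/4$. If $V\in Y$, the same formula holds for $P_{C_V}$.*

Let $u=(I+A_V)^{-1}(rx)$. Since $0\in A_V(0)$, we have $\|u\|\le\rho$. If $u=0$, then $rx\in C_V$, so $r\le1+g(x)$ and (3.6) holds. Otherwise $u=\lambda\nu$ and $rx=\mu\nu+\eta$, where

$$\mu=(1+t)\lambda+1+g(\nu)\ge\tfrac34,\qquad\eta=V^\top(\nu)-(1-\chi(\lambda))W(\nu).$$

Here $\eta\perp\nu$ and $\eta=O(\sigma)$. Therefore

$$r=\mu+O(\sigma^2),\qquad\nu=x-\eta/r+O(\sigma^2).$$

Replacing $\nu$ by $x$ in $g$ and $V^\top$ thus costs $O(\sigma^2)=O(t)$. Also $\lambda(1-\chi(\lambda))\|W\|\le\lambda_0\sigma=t$. It follows that

$$\lambda=(r-1-g(x))_++O(t),\qquad u=\lambda\bigl(x-V^\top(x)/r\bigr)+O(t),$$

which proves (3.6). If $W=0$, the same computation without the term $tu$ applies to $P_{C_V}=I-(I+\partial h)^{-1}$.

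Formula (3.6) shows that $T_V$ maps $B_\rho$ into $B_2$, so $T_V\in\mathcal F$. Its main term involves no derivative of $V$. Hence

$$\mathcal D(T_V,T_{V'})=O(\|V-V'\|+t),\qquad\mathcal D(T_V,P_{C_V})=O(t)\ \text{ for }V\in Y. \tag{3.7}$$

Step 3: *The rounding sends vector fields to gradients.*

Let $Z$ be the Banach space of fields $\nabla_{\mathbb S}\varphi$ with $\varphi\in C^1(\mathbb S)$, under the supremum norm. Let $\Psi(V)(x)$ be the orthogonal projection of $2P_{\mathcal R(T_V)}(2x)$ onto the tangent plane of $\mathbb S$ at $x$. A metric projection is a gradient, so $\Psi(V)\in Z$. From (2.2), (3.7), and (3.6) with $r=2$, we obtain

$$\Psi(V)-\Psi(V')=O\bigl(\Lambda(\|V-V'\|+t)\bigr),\qquad\Psi(V)=V^\top+O(\Lambda t)\ \text{ for }V\in Y. \tag{3.8}$$

Replace each $V$ by a nearest point of a fixed finite $t$-net of the ball $\|V\|\le2N^{11}t$, breaking ties in a fixed order. This makes $\Psi$ a Borel map with finitely many values and preserves (3.8).

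Step 4: *Averaging.*

Let $V_1$ and $V_2$ be independent. Take $V_1$ uniform in the ball of radius $N^{11}t$ of $Y$, and $V_2$ uniform in the ball of radius $N^8t$ of $X$. For $\|V\|\le2N^3t$, define

$$F(V)=\mathbb E\bigl[\Psi(V+V_1+V_2)-\Psi(V_1+V_2)\bigr]\in Z.$$

Then $F$ is continuous and $F(0)=0$. We claim that:

(a) $F(V)-F(V')=O(\Lambda(\|V-V'\|+t))$;

(b) $F(V+V')=F(V)+F(V')+O(\Lambda t)$ if $\|V\|,\|V'\|\le N^3t$;

(c) $F(V)=V^\top+O(\Lambda t)$ if $V\in Y$ and $\|V\|\le2Nt$.

Part (a) follows from (3.8). For the others, consider a ball of radius $b$ in a normed space of dimension $k$. Its intersection with its translate by $e$ contains a ball of radius $b-\|e\|$. So the two uniform probability measures differ by at most $2k\|e\|/b$ in total variation norm.

For (b), shift $V_2$ by $V'$ in the expectation defining $F(V)$. The integrand is $O(\Lambda N^3t)$, and the change in the measure is $O(N^{2+3-8})$.

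For (c), put $\Theta(V_1,V_2)=\Psi(V_1+V_2)-V_1^\top$, which is $O(\Lambda N^8t)$ by (3.8). Then

$$F(V)-V^\top=\mathbb E\bigl[\Theta(V_1+V,V_2)-\Theta(V_1,V_2)\bigr],$$

and the change in the measure is $O(N^{2+1-11})$. This proves the claim.

The orthogonal group of $\mathbb R^3$ acts isometrically on $X$, $Y$ and $Z$ by $(UV)(x)=UV(U^{-1}x)$. The action commutes with $V\mapsto V^\top$. Replace $F(V)$ by the Haar average of $U^{-1}F(UV)$. Properties (a)–(c) persist, and now $F(UV)=UF(V)$.

Step 5: *$F$ almost annihilates rotational fields.*

Put

$$\ell(s)=\sum_{k=1}^N\frac{s^k}{k},\qquad\Omega_y(x)=\ell(\langle x,y\rangle)\,x\times y\quad(y\in\mathbb S).$$

Let $V=\pm tN^2\Omega_y$, so that $\|V\|\le N^3t$. This field is invariant under rotations about $y$, and hence so is $F(V)$. Averaging a potential of $F(V)$ over these rotations shows that $F(V)$ is the gradient of a function of $\langle x,y\rangle$. So $F(V)$ is also invariant under reflection in a plane containing $y$.

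Such a reflection sends $V$ to $-V$. Thus $F(-V)=F(V)$, and (b) with $V'=-V$ gives

$$F(\pm tN^2\Omega_y)=O(\Lambda t). \tag{3.9}$$

Step 6: *A large gradient is close to a difference of two rotational fields.*

Let $e_1,e_2,e_3$ be the standard basis. The field $gx+\nabla_{\mathbb S}g$ for $g(x)=x_1\ell(x_3)$ is

$$G(x)=\ell(x_3)e_1+\ell'(x_3)\,x_1(e_3-x_3x).$$

It belongs to $Y$, and $\|G^\top(e_3)\|=\ell(1)\ge\log N$.

Let $y(\alpha)=e_3\cos\alpha+e_2\sin\alpha$, and let $\dot\Omega$ be the derivative of $\Omega_{y(\alpha)}$ at $\alpha=0$. Since $x\times e_2=(-x_3,0,x_1)$,

$$G+\dot\Omega=\ell(x_3)\,(1-x_3,\,0,\,x_1)+\ell'(x_3)\bigl[x_1(e_3-x_3x)+x_2\,x\times e_3\bigr].$$

The vector $(1-x_3,0,x_1)$ has norm at most $\sqrt{2(1-x_3)}$, and the bracket has norm $1-x_3^2$. We have $|\ell|\le1$ on $[-1,0]$ and $0\le\ell(s)\le-\log(1-s)$ on $[0,1)$. Also $|\ell'(s)|\le2/(1-s)$. Consequently

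$$\|G+\dot\Omega\|\le6,\qquad\|G\|\le N+4\le2N.$$

The second derivative of $\Omega_{y(\alpha)}$ in $\alpha$ is bounded by $\max_{[-1,1]}(|\ell''|+3|\ell'|+|\ell|)\le5N^2$. Taylor's formula at $\alpha=N^{-2}$ therefore gives

$$\bigl\|G-N^2\Omega_{e_3}+N^2\Omega_{y(N^{-2})}\bigr\|\le9.$$

By (a), (b) and (3.9), $F(tG)=O(\Lambda t)$. By (c), $F(tG)=tG^\top+O(\Lambda t)$. Evaluating at $e_3$ yields $\log N=O(\Lambda)$, as required. □

**Corollary 3.6** *The following statements are equivalent:*

(a) *$\dim H\le2$.*

(b) *$(\mathcal K,d_\rho)$ is an absolute Lipschitz retract.*

(c) *$\mathcal N$ has a Lipschitz rounding.*

(d) *$\mathcal F$ has a rounding $\mathcal R$ such that $\sum_nd_\rho(\mathcal R(S_n),\mathcal R(T_n))<\infty$ whenever $\sum_n\mathcal D(S_n,T_n)<\infty$.*

*Proof* Theorem 3.4 gives (a) ⇒ (b), and (b) ⇒ (c) ⇒ (d) is clear. Suppose $\dim H\ge3$, and put $t_n=1/(n\log^2n)$ for $n\ge2$. Then $\sum t_n<\infty$, while $\sum\omega(t_n)=\infty$ for every rounding of $\mathcal F$ by Theorem 3.5. Choosing pairs that realize at least half of $\omega(t_n)$ shows that (d) fails. □

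**Remark 3.7** Proximal mappings are the resolvents of subdifferentials, and firmly nonexpansive mappings are the resolvents of monotone operators. Thus, from dimension three on, Theorem 3.2 does not extend from subdifferentials to monotone operators. In these dimensions the best modulus for $\mathcal F$ and $\mathcal N$ lies between the orders $t\log(1/t)$ and $\sqrt t$. We have not determined its exact order, and we have not treated unbounded sets.

### 3.4 The split feasibility problem

For uniformly bounded sets, every perturbation satisfying (C7) is a sample of a Lipschitz motion of split feasibility problems.

**Corollary 3.8** *Let $C,C_n\in\mathcal K(H_1)$ and $Q,Q_n\in\mathcal K(H_2)$ satisfy* (C7) *for one $\rho>1$. Then* (C7) *holds for every radius. Moreover, there are times $0=s_1<s_2<\cdots$ with a finite limit $s_\infty$, and paths $C(s)\in\mathcal K(H_1)$, $Q(s)\in\mathcal K(H_2)$ on $[0,s_\infty]$, with the following properties:*

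(a) *The paths take the values $C_n,Q_n$ at $s_n$ and $C,Q$ at $s_\infty$.*

(b) *For every bounded $B\subset H_1$, the associated operators* (1.2) *satisfy $\mathcal D_B(T(s),T(s'))\le K_B|s-s'|$ with some constant $K_B$.*

*Proof* The first assertion follows from Lemma 2.2. Put

$$s_{n+1}-s_n=2^{-n}+d_\rho(C_n,C_{n+1})+d_\rho(Q_n,Q_{n+1}).$$

These increments are summable. Join consecutive sets by Corollary 3.3(b). The resulting paths are $K$-Lipschitz for $d_\rho$ and tend to $C$ and $Q$. As in the proof of [4, Theorem 3.9], for $r$ large enough,

$$\mathcal D_B(T(s),T(s'))\le d_r(C(s),C(s'))+\gamma\|A\|\,d_r(Q(s),Q(s')).$$

Lemma 2.2 now gives (b). □

## 4 Examples

The following examples show that Minkowski combinations cannot replace the constructions of Corollary 3.3. All sets lie in $B_2$, and $\rho=3$.

The projection of $x$ onto a segment $[-a,a]$ is $a$ multiplied by the truncation of $\langle x,a\rangle/\|a\|^2$ to $[-1,1]$. Since $a/\|a\|^2$ and $b/\|b\|^2$ are at distance $\|a-b\|/(\|a\|\|b\|)$, we have

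$$d_3([-a,a],[-b,b])\le4\|a-b\|\quad\text{if }\|a\|,\|b\|\ge1. \tag{4.1}$$

**Example 4.1** In $\mathbb R^3$, let $u_n=(0,n^{-1},0)$ and $u_n'=(0,n^{-1},n^{-2})$. Let $C_n$ and $Q_n$ be the segments $[-a,a]$ with $a=e_1+u_n$ and $a=e_1-u_n$, respectively. Define $C_n'$ and $Q_n'$ in the same way from $u_n'$. By (4.1),

$$d_3(C_n,C_n')\le4n^{-2},\qquad d_3(Q_n,Q_n')\le4n^{-2}.$$

The Minkowski mean $\frac12(C_n+Q_n)$ is the rhombus with vertices $\pm e_1,\pm u_n$, and the projection of $e_3$ onto it is $0$. The projection of $e_3$ onto $\frac12(C_n'+Q_n')$ is $u_n'/(1+n^{-2})$. Hence

$$d_3\bigl(\tfrac12(C_n+Q_n),\tfrac12(C_n'+Q_n')\bigr)\ge\frac1{\sqrt{n^2+1}}.$$

So the Minkowski mean turns summable perturbations into nonsummable ones. For the mean of Corollary 3.3(a), the distances are $O(n^{-2})$.

**Example 4.2** In $\mathbb R^2$, let $a=(1,\varepsilon)$ and $b=(1,-\varepsilon)$ with $0<\varepsilon\le1$, and put

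$$M_s=(1-s)[-a,a]+s[-b,b],\qquad0\le s\le1.$$

By (4.1), $d_3(M_0,M_1)\le8\varepsilon$. The point $z_s=(1-s)a-sb=(1-2s,\varepsilon)$ belongs to $M_s$, and every vector $(\beta,1)$ with $|\beta|\le\varepsilon$ is normal to $M_s$ there. Thus $P_{M_{s'}}(z_s+e_2)=z_{s'}$ whenever $|s-s'|\le\varepsilon/2$. For such $s,s'$,

$$d_3(M_s,M_{s'})\ge2|s-s'|.$$

The Minkowski path therefore has length at least $2$, however small $\varepsilon$ is. The path of Corollary 3.3(b) joins the same two sets and has length $O(\varepsilon)$.
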